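# Adaptive Exact Solvers for Normal Linear Systems: Optimal Cost, Matrix by Matrix, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many matrix-vector products are needed to solve one given real linear system exactly. The method may be adaptive and randomized, and may know the system up to an orthogonal change of coordinates. Arithmetic is exact and only products are counted.

For a normal matrix of order $n$ with simple eigenvalues, and without the transpose, the answer is $\min\{\nu,\rho+n^{2/3}\}$ up to absolute constant factors. Here $\nu$ is the step at which GMRES terminates, and $\rho$ is the largest ratio of the number of eigenvalues on an algebraic curve to the degree of the curve. For $r\le n$ Gaussian right hand sides the answer is $\rho+r^{1/3}n^{2/3}$. With the transpose, the answer for every normal system is of order $D+1$, where $D$ is the least degree of a polynomial in $A$ and $A^T$ that maps the right hand side to the solution. These costs are reached by algorithms that use no spectral information.

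For an arbitrary nonsingular matrix, every transpose-free method has cost at least $\nu^{2/3}/6$. This order is attained on almost every system by a method that knows the system up to orthogonal similarity.

**Key words.** Krylov subspaces, GMRES, adaptive methods, normal matrices, algebraic curves, matrix-vector complexity.

# 1 Introduction

Let $A$ be a real nonsingular matrix of order $n$, accessible only through products with vectors. We wish to solve

$$Ax=f,\qquad f\neq0. \tag{1}$$

Started from zero, GMRES [14] minimizes the residual over the spaces $\mathrm{span}\{f,Af,\dots,A^{i-1}f\}$. It terminates at step $\nu$, the dimension of the largest of them.

Sadkane and Sidje [15] proposed to build the basis adaptively, from what has been learnt about the solution. They noted that arbitrary vectors may be inserted in such a basis, and reported a gain from treating several right hand sides together. With their natural starting vector and no restart, however, the basis spans a Krylov subspace again [15, Proposition 3.1]. This leaves a basic question: on which systems can adaptation save products, and how many?

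For deterministic methods the saving is small. Following Traub and Woźniakowski [16], Chou [4] showed that Krylov information is optimal within a factor of about two on orthogonally invariant classes. For randomized methods, the lower bounds of [1, 2, 6] concern the worst members of a class. They rely on special random matrices, or on a simulation by block Krylov methods [3] that requires the order to exceed the square of the number of products. They do not determine the cost of a prescribed matrix.

We determine this cost for normal matrices, up to absolute constant factors, with two algorithms.

- VBLU is transpose-free and assumes simple eigenvalues. Combined with GMRES, it is optimal for every such matrix and every right hand side. It is also optimal for Gaussian blocks of right hand sides (Theorem 5.1).
- VBMIN uses the transpose. It is optimal for every normal system (Theorem 5.2).

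We also prove a transpose-free lower bound for all nonsingular matrices (Theorem 4.1). These results concern exact solution in exact arithmetic. Positive tolerances are discussed at the end of Section 5.

In what follows, a *method* receives $r$ right hand sides, asks for $k$ products one after the other, and returns $r$ vectors. Each choice is a Borel function of the right hand sides, the earlier products and a random seed. Its *cost* is $K=k+r$, that is, we charge one product to check each answer.

For $F\in\mathbf R^{n\times r}$ of rank $r$, let $\mathrm{cplx}(A,F)$ be the least cost of a transpose-free method that solves

$$(QAQ^T)X=QF$$

exactly with positive probability, where $Q$ is a Haar distributed orthogonal matrix. The method may depend on $A$ and $F$, but not on $Q$. We write $\mathrm{cplx}_T(A,f)$ when products with the transpose are also allowed. We write $\mathrm{cplx}(A;r)$ when $F$ is standard Gaussian and the method may depend only on $A$ and $r$.

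For a block $F$, $\nu$ is the largest integer such that $[F,AF,\dots,A^{\nu-1}F]$ has full column rank. A *curve of degree* $\delta\ge1$ is the zero set in $\mathbf C=\mathbf R^2$ of a real polynomial of degree $\delta$. For a finite nonempty set $\Lambda\subset\mathbf C$ we put

$$\rho(\Lambda)=\max_{C}\frac{|\Lambda\cap C|}{\deg C}, \tag{2}$$

where $C$ ranges over all curves. Unless stated otherwise, $\Lambda$ is the set of eigenvalues of $A$ and $\rho=\rho(\Lambda)$. For normal $A$ and $h\in\mathbf R[z,w]$, we abbreviate $h(A,A^T)$ to $h(A)$. Its eigenvalues are the numbers $h(\lambda,\bar\lambda)$.

# 2 Algorithm VBLU

Here $A$ is normal with simple eigenvalues, and $F$ has $r\le n$ columns.

> Set $s=\lceil(r^2n)^{1/3}\rceil$ and $\ell=\lceil n/s\rceil$
> Draw a standard Gaussian matrix $G=[g_1,\dots,g_s]$
> **for** $d=0,1,\dots$
> &emsp;compute those $A^jG$, $j\le2d+1$, that are not yet known
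> &emsp;form $V_d^TV_d$, where $V_d=[(A^T)^aA^bg_i:\ a+b\le d,\ i\le s]$
> &emsp;**if** its rank is $n$, leave the loop
> **endfor**
> Select $n$ independent columns $V$ of $V_d$
> Form $\hat A=V^{-1}AV$, $\hat G=V^{-1}G$, $\hat F=V^{-1}F$
> Solve $\sum_{j<\ell}\hat A^{j+1}\hat GC_j=\hat F$ for $C_0,\dots,C_{\ell-1}\in\mathbf R^{s\times r}$
> Compute $X=\sum_{j<\ell}A^jGC_j$ by Horner's rule

The basis $V_d$ is virtual: its columns are never computed. The first phase yields a copy of the system in that basis. The second phase uses the copy to reach the solution in a block Krylov space without generating the whole space. Such a final evaluation is familiar from Paterson and Stockmeyer [13] and from the block Wiedemann algorithm [5].

## 2.1 Programming considerations

Normality gives the elementary identity

$$\big((A^T)^aA^bu\big)^T\big((A^T)^{a'}A^{b'}v\big)=(A^{b+a'}u)^T(A^{a+b'}v). \tag{3}$$

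Thus $V^TV$, $V^TAV$, $V^TG$ and $V^TF$ follow from $A^jG$, $j\le2d+1$, and $A^jF$, $j\le d$. Since $V^{-1}=(V^TV)^{-1}V^T$, they give $\hat A,\hat G,\hat F$. The output satisfies $AX=F$. If the loop ends at $d$, the cost is

$$s(2d+1)+rd+r(\ell-1)+r. \tag{4}$$

## 2.2 Convergence analysis

For a finite nonempty $Y\subset\mathbf R^2$, let $H_Y(j)$ be the dimension of the space of restrictions to $Y$ of polynomials of degree at most $j$. We call $Y$ *independent in degree* $j$ if $H_Y(j)=|Y|$. Part (i) below is a classical type of statement (compare [7]). We include a proof.

**Lemma 2.1** *Let $\Lambda$ be any set of $n\geq1$ points of the plane and let $\rho=\rho(\Lambda)$.*

*(i) $\Lambda$ is independent in every degree $k\ge4\rho-2$.*

*(ii) For every $s\ge1$, $\Lambda$ splits into $s$ sets, possibly empty, that are independent in degree*

$$d_s=\big\lfloor\max\{8\rho/s,\ \sqrt{2n/s}\}\big\rfloor .$$

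**Proof.** Fix a nonempty $Y\subset\Lambda$. Write $H=H_Y$ and $\Delta(j)=H(j)-H(j-1)$, with $H(-1)=0$. Let $\delta$ be the least degree of a curve containing $Y$.

We have $\Delta(j)=j+1-\dim L_j$, where $L_j$ consists of the degree $j$ parts of the polynomials of degree at most $j$ that vanish on $Y$. In coordinates $\xi_1,\xi_2$ we have $L_{j+1}\supset\xi_1L_j+\xi_2L_j$. When $L_j\ne0$ these two summands differ, as one sees from the highest power of $\xi_1$, so $\dim L_{j+1}>\dim L_j$.

Hence $\Delta(j)=j+1$ for $j<\delta$, and $\Delta$ is nonincreasing from $\delta-1$ on. In particular $\Delta(j)/(j+1)$ is nonincreasing, and

$$H(j)\ge\Delta(j)(j+2)/2. \tag{5}$$

(i) Suppose that $\Lambda$ is dependent in degree $k$, and take a minimal dependent subset $Y$. Then $H(k)=|Y|-1$. Moreover there are weights $\omega_y$, all nonzero, with $\sum_y\omega_yh(y)=0$ whenever $\deg h\le k$. From

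$$\delta(\delta+1)/2=H(\delta-1)\le|Y|\le\rho\delta$$

we get $\delta\le2\rho-1$. If $k<2\delta-2$, then $k<4\rho-2$. If $\delta=1$, then $k+2\le|Y|\le\rho$, because any $k+1$ points are independent in degree $k$.

In the remaining case put $a=\delta-1\ge1$ and $b=k-a\ge a$. The polynomials of degrees at most $a$ and at most $b$ are orthogonal for the nondegenerate form with weights $\omega_y$. So $H(a)+H(b)\le|Y|$, and

$$a\Delta(b)\ge H(k)-H(b)\ge H(a)-1=a(\delta+2)/2 .$$

It follows that

$$\rho\delta\ge H(a)+H(b)\ge2H(a)+(b-a)\delta/2=\delta(k+4)/2 .$$

In all cases $k<4\rho-2$.

(ii) The Rado–Horn theorem [10] states that a finite family of vectors splits into $s$ independent families if every subfamily has at most $s$ times as many members as its rank. We apply it to the point evaluations. It suffices to show that $|Y|\le sH(d)$ for every $Y$, where $d=d_s$.

If $d<\delta$, then $H(d)=(d+1)(d+2)/2\ge n/s$. Suppose $d\ge\delta$. By (i), $\Delta(j)=0$ for $j\ge4\rho-1$. Using (5),

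$$|Y|\le H(d)+\max\{0,4\rho-1-d\}\,\Delta(d)\le H(d)\max\Big\{1,\frac{8\rho}{d+2}\Big\}\le sH(d).\qquad\square$$

**Lemma 2.2** *Let $A$ have simple eigenvalues and let $G\in\mathbf R^{n\times s}$ be standard Gaussian. Almost surely, $[G,AG,\dots,A^{j-1}G]$ has rank $\min\{n,sj\}$ for every $j$. If $A$ is also normal, then almost surely $V_{d_s}$ has rank $n$.*

**Proof.** Minors are polynomials in $G$, so one complex example suffices for each assertion. Given disjoint sets $Y_1,\dots,Y_s\subset\Lambda$, let $g_i$ be a sum of eigenvectors, one for each $\lambda\in Y_i$. For the first assertion take $|Y_i|\le j$ with total size $\min\{n,sj\}$, and use Vandermonde matrices. For the second take the sets of Lemma 2.1(ii). □

**Proposition 2.1** *If $A$ is normal with simple eigenvalues and $F$ has $r\le n$ columns, then with probability one VBLU solves $AX=F$ at cost at most $24\rho+10\,r^{1/3}n^{2/3}$.*

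**Proof.** By Lemma 2.2, the loop ends with $d\le d_s$ and the system for the $C_j$ is solvable. Put $\beta=r^{1/3}n^{2/3}$. Then $r\le s\le2\beta$, $r\le\beta$, $rn/s\le\beta$ and $\sqrt{2ns}\le2\beta$. Hence (4) is at most $3sd+4\beta\le3\max\{8\rho,2\beta\}+4\beta$. □

Normality serves only to obtain the copy. For almost every system it can be replaced by knowledge of the system up to orthogonal similarity.

**Proposition 2.2** *For Lebesgue almost every pair $(A,f)$, $\mathrm{cplx}(A,f)\le6n^{2/3}$.*

**Proof.** Let $s=\lceil n^{1/3}\rceil$ and $\ell=\lceil n/s\rceil$. For almost every pair, $A$ has simple eigenvalues and the vectors $(A^T)^aA^{a+b}f$, $a<s$, $b<\ell$, span $\mathbf R^n$. One example suffices for the second property. Take a real normal $A$ whose simple eigenvalues lie on $s$ circles centered at zero, at most $\ell$ on each, and take $f$ with $\nu=n$. The functions $|\lambda|^{2a}\lambda^b$ interpolate on this spectrum.

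Put $B=QAQ^T$ and draw $G$ as before. The numbers

$$(B^{a+b}Qf)^T(B^ag_i)=\big((A^T)^aA^{a+b}f\big)^TQ^Tg_i$$

determine $\hat G=Q^TG$. We finish as in VBLU, with $\hat A=A$ and $\hat F=f$. The cost is $s^2+2\ell-2\le6n^{2/3}$. □

# 3 Algorithm VBMIN

Here $A$ is any nonsingular normal matrix, and products with $A^T$ are allowed.

> **for** $d=0,1,\dots$
> &emsp;compute those $A^jf$, $j\le2d+1$, that are not yet known
> &emsp;find $y$ minimizing $\big\|f-A\sum_{a+b\le d}y_{ab}(A^T)^aA^bf\big\|_2$
> &emsp;**if** the minimum $\epsilon_d$ is small enough, leave the loop
> **endfor**
> Compute $x=\sum_a(A^T)^a\big(\sum_by_{ab}A^bf\big)$ by Horner's rule in $A^T$

The search space is the generalized Krylov space of Elsner and Ikramov [8], also used by Huhtanen [11]. See [12] for related work on spectral densities of normal matrices. The space can have dimension $(d+1)(d+2)/2$, but again we never form its basis.

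Let $D=D(A,f)$ be the least degree of a polynomial $h\in\mathbf R[z,w]$ with $h(A)f=A^{-1}f$.

**Proposition 3.1** *VBMIN returns a residual of norm $\epsilon_d$ after $3d+1$ products. With tolerance zero it solves (1) at cost $3D+2$.*

**Proof.** By (3), the normal equations and the value $\epsilon_d$ follow from the $2d+1$ products with $A$. Horner's rule takes $d$ products with $A^T$. Finally, $\epsilon_d=0$ exactly when $d\ge D$. □

# 4 Lower bounds

An exact solution is a linear relation between vectors that the method has produced. We show that, when the cost is small, the random vectors in such a relation could be moved, to first order, without changing anything that the method has seen. The relation would not survive this motion.

## 4.1 A normal form for adaptive methods

Fix a method of cost $K$, and count the checks of its answers as its last $r$ products. Let $\Pi=\mathbf R[z]$ for a transpose-free method. If $A$ is normal we may take $\Pi=\mathbf R[z,w]$ and allow the transpose. Let $\Pi_j$ be the polynomials of degree at most $j$. A product of two vector spaces means the span of the products of their elements.

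Let now $G=[g_1,\dots,g_K]$ be standard Gaussian. For $p\in\Pi^{K+r}$ put

$$Ep=\sum_{i\le K}p_i(A)g_i+\sum_{i\le r}p_{K+i}(A)f_i .$$

We call $p$ *plain* if $p_1=\dots=p_K=0$.

A *process* is a sequence of real vector spaces

$$\mathcal P_{-1}=0,\qquad\mathcal P_0=\mathbf R^{K+r},\qquad\mathcal P_t=\mathcal P_{t-1}+\mathbf R\,\zeta_tp^t\quad(1\le t\le K),$$

where $p^t\in\mathcal P_{t-1}$, and $\zeta_t$ is $z$ or, if the transpose is allowed, $w$. The *record* $\mathcal I_t$ consists of a seed independent of $G$ and the inner products $(Eq)^TEq'$ of the generators of $\mathcal P_t$. We require $p^t$ and $\zeta_t$ to be determined by $\mathcal I_{t-1}$. Here and below, "determined by" means "a Borel function of".

Note that $\mathcal P_t\subset\Pi_t^{K+r}$ for $t\ge0$, and that $\dim\mathcal P_t\le2K+r$. The next lemma is the usual rotation argument (compare [3]), keeping only the vectors that are actually used.

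**Lemma 4.1** *There is a process such that the residual norms of the method on $(QAQ^T,QF)$ have the same joint law as the norms of the vectors $E\sigma^i$, where*

$$\sigma^i=e_{K+i}-zp^{K-r+i},\qquad i=1,\dots,r.$$

**Proof.** We sample $Q$ only as it is needed. Given its restriction to a subspace $W$, it is uniform among the orthogonal extensions of that restriction.

To apply $Q$ to a new unit vector orthogonal to $W$, we draw from the seed a uniform unit vector of $(QW)^\perp$. This is done for the right hand sides and for the result of each product.

The $t$-th query may require $Q^T$ on one new unit vector orthogonal to $QW$. For its image we take the normalized projection of $g_t$ on $W^\perp$. This has the correct law, since $g_t$ has not been used before.

All coefficients in these operations are computed from the record. The $t$-th query therefore has the form $QEp^t$, with $p^t\in\mathcal P_{t-1}$ determined by $\mathcal I_{t-1}$, and its result is $QE(\zeta_tp^t)$. □

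In the almost sure statements below we may fix the seed, by Fubini's theorem. For a direction $\dot G\in\mathbf R^{n\times K}$ put $\dot Ep=\sum_{i\le K}p_i(A)\dot g_i$. We call $\dot G$ *invisible at time* $t$ if

$$(\dot Eq)^TEq'+(Eq)^T\dot Eq'=0\quad\text{for all }q,q'\in\mathcal P_t. \tag{6}$$

**Lemma 4.2** *Let $P$ be a fixed matrix, and let $\mathcal T\subset\Pi^{K+r}$ be a finite dimensional space determined by $\mathcal I_t$. Almost surely, for every $p\in\mathcal T$ with $PEp=0$ and every $\dot G$ invisible at time $t$,*

$$P\dot Ep\in PE(\mathcal T).$$

**Proof.** We first prove a general fact. Let $\Omega$ be a real analytic submanifold of a Euclidean space. Let polynomials $\phi_1,\dots,\phi_N,\psi$ be chosen in turn, each determined by the values of the preceding ones at a point $G\in\Omega$. Differentials are taken with the chosen coefficients held fixed. We claim that, for almost every $G$ with $\psi(G)=0$, the differential $d\psi$ vanishes on the tangent vectors annihilated by all the $d\phi_i$.

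We use induction on $N$ and treat each connected component separately. For $N=0$, either $\psi$ vanishes identically or its zeros form a null set.

Let $N>0$. If $\phi_1$ is constant, the induction hypothesis applies directly. Otherwise $d\phi_1\neq0$ outside a closed null set. There the level sets of $\phi_1$ are analytic submanifolds with tangent spaces $\ker d\phi_1$. The exceptional set is Borel, and by induction it meets every level set in a null set. It is therefore null, by Fubini's theorem.

Now take for the $\phi_i$ the inner products in $\mathcal I_t$. Take for $\psi$, in turn, each minor of the matrix $B(G)$ of $PE$ in a basis of $\mathcal T$. Almost surely, every minor that vanishes at $G$ has zero derivative in all invisible directions.

Suppose that $B$ has rank $a$, that $Bc=0$, and that $\dot Bc\notin\mathrm{range}\,B$. After constant changes of bases, $B=\mathrm{diag}(I_a,0)$ and $\dot B_{a+1,a+1}\ne0$. The leading minor of order $a+1$ then has nonzero derivative. It is a linear combination of the original minors of that order, which all vanish at $G$. Hence the direction is not invisible. □

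We shall also use a simple count. The *rank* of a set of vectors over an integral domain is the dimension of its span over the fraction field. A space of rank $a$ projects injectively on some $a$ coordinates. So if all entries of a real vector space $\mathcal T$ lie in a real space $\mathcal S$, then

$$\dim\mathcal T\le\mathrm{rank}(\mathcal T)\,\dim\mathcal S. \tag{7}$$

For a vector $\varphi$ with $K$ entries we write $\varphi(p)=\sum_{i\le K}\varphi_ip_i$.

## 4.2 General matrices

**Theorem 4.1** *Let $A$ be any nonsingular matrix, let $\mu$ be the degree of its minimal polynomial, and let $F\in\mathbf R^{n\times r}$ have rank $r$. Put $N=\max\{\mu,r\nu\}$. Then*

$$\mathrm{cplx}(A,F)\ge\min\{r\nu,\ \tfrac16r^{1/3}N^{2/3}\}\ge\tfrac16\,r\nu^{2/3}.$$

**Proof.** Take $\Pi=\mathbf R[z]$ and the process of a method that succeeds with positive probability. Assume $K<r^{1/3}N^{2/3}/6$, so that $N>12K\sqrt{K/r}$. We must show that $K\ge r\nu$. Put

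$$J=\lfloor K/r\rfloor,\qquad j=\lfloor\sqrt{K/r}\rfloor,\qquad\tau=(J+1)\Big(r+\frac K{j+1}\Big).$$

Since $K\ge r$, we have $\tau\le4K\sqrt{K/r}$ and $(j+1)(2K+r)\le6K\sqrt{K/r}$.

For $h\neq0$, the rank of $h(A)$ is at least $\mu-\deg h$ and at least $r(\nu-\deg h)$. To see this, apply $h(A)$ to the Krylov sequence of a vector of grade $\mu$, and to that of $F$. Hence

$$\mathrm{rank}\,h(A)\ge N-2K>(j+1)(2K+r)+\tau\qquad\text{for }0\ne h\in\Pi_{J+j}. \tag{8}$$

*Step 1: a small exceptional space.* Define

$$\Phi_t=\{\varphi\in\Pi_j^K:\ \varphi(\mathcal P_t)\subset\Pi_j\},\qquad\mathcal C_t=\{p\in\Pi_J^{K+r}:\ \varphi(p)=0\text{ for all }\varphi\in\Phi_t\}.$$

The $t$-th product imposes at most one linear condition on $\varphi$, namely that the coefficient of $z^j$ in $\varphi(p^t)$ vanish. Thus $\dim\Phi_t\ge K(j+1)-K$. By (7), $\Phi_t$ has rank at least $K-K/(j+1)$. By (7) again, $\dim\mathcal C_t\le\tau$.

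All elements of $\mathcal C_{-1}$ are plain. For $t\ge0$, the space $\mathcal C_t$ is determined by $\mathcal I_{t-1}$.

*Step 2: relations are plain.* We prove the following by induction on $t\ge-1$. If $\mathcal T\subset\Pi_J^{K+r}$ is determined by $\mathcal I_t$ and has dimension at most $\tau$, then almost surely every $p\in\mathcal T$ with $Ep=0$ is plain.

If $p\in\mathcal C_t$, this follows from the induction hypothesis applied to $\mathcal C_t$, or directly when $t=-1$. Otherwise choose $\varphi\in\Phi_t$ with $h=\varphi(p)\ne0$. Consider the vectors $u$ such that

$$A^iu\perp E(\mathcal P_t),\qquad0\le i\le j.$$

They form a space of codimension at most $(j+1)(2K+r)$. For such $u$, the direction $\dot g_i=\varphi_i(A)u$ satisfies $\dot Eq=\varphi(q)(A)u$ and is therefore invisible. Lemma 4.2 with $P=I$ gives $h(A)u\in E(\mathcal T)$. This contradicts (8).

*Step 3: a relation of low degree.* The vectors $\sigma^1,\dots,\sigma^r$ have rank $r$, because their values at $z=0$ are independent. So $\sum_i\Pi_J\sigma^i$ has dimension $r(J+1)>K$.

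This space lies in $\Pi_J\mathcal P_K$. The latter contains $\Pi_J^{K+r}$ with codimension at most $K$, since the $t$-th product adds only $z^{J+1}p^t$. Hence the record determines a nonzero vector

$$\sigma\in\Pi_J^{K+r}\cap\sum_i\Pi_J\sigma^i .$$

When the method succeeds, $E\sigma=0$, and by Step 2 $\sigma$ is almost surely plain. The columns of $[F,\dots,A^JF]$ are then dependent. Therefore $J\ge\nu$ and $K\ge r\nu$. □

Almost every pair $(A,f)$ has $\nu=n$. With Proposition 2.2, we obtain for almost every pair

$$n^{2/3}/6\le\mathrm{cplx}(A,f)\le6n^{2/3}.$$

## 4.3 Eigenvalues on a curve

Now $A$ is normal, $r=1$ and $\Pi=\mathbf R[z,w]$. The transpose and multiple eigenvalues are allowed. We write $\sigma=\sigma^1\in\Pi_K^{K+1}$.

**Proposition 4.1** *Let $h_0\in\mathbf R[z,w]$ be irreducible of degree $\delta$. Suppose that $h_0(\lambda,\bar\lambda)=0$ for $m>19\delta K$ distinct eigenvalues of $A$. Then, almost surely, $E\sigma=0$ implies that $h_0$ divides $\sigma_1,\dots,\sigma_K$.*

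**Proof.** Let $P$ be the orthogonal projector on $\mathcal N=\ker h_0(A)$. It commutes with $A$ and $A^T$. The integral domain $\mathcal R=\Pi/(h_0)$ acts on $\mathcal N$, and $PE$ is well defined on $\mathcal R^{K+1}$. In this proof, polynomial vectors and the word "plain" are understood modulo $h_0$. Lemma 4.2 applies to a subspace of $\mathcal R^{K+1}$ after lifting a basis.

Let $\mathcal R_j$ be the image of $\Pi_j$. Then $c_j=\dim(\mathcal R_j/\mathcal R_{j-1})=\min\{j+1,\delta\}$, so

$$c_j(j+2)/2\le\dim\mathcal R_j\le\delta(j+1). \tag{9}$$

By Bézout's theorem, coprime polynomials of degrees $\delta$ and $j$ have at most $\delta j$ common zeros. Hence

$$\mathrm{rank}\,h(A)|_{\mathcal N}\ge m-5\delta K>14\delta K\qquad\text{for }0\ne h\in\mathcal R_{5K}. \tag{10}$$

Put $h^*(z,w)=h(w,z)$, so that $h^*(A)=h(A)^T$. By (10), an element of $\mathcal R_{5K}$ is determined by its action on $\mathcal N$. Thus $h\mapsto h^*$ is well defined on $\mathcal R_{5K}$.

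*Step 1: a triangular family of functionals.* Fix $t\ge0$, and put $j_a=\lfloor2K/a\rfloor$ for $1\le a\le K$. On any set of $a$ coordinates there is a nonzero $\varphi\in\mathcal R_{j_a}^K$, supported on that set, such that

$$\varphi(\mathcal P_t)\subset\mathcal R_{j_a}. \tag{11}$$

Indeed, it suffices to impose $\varphi(p^i)\in\mathcal R_{j_a-1}$ successively for $i=1,\dots,t$. These are at most $Kc_{j_a}$ linear conditions. By (9), the number of unknowns is at least $ac_{j_a}(j_a+2)/2>Kc_{j_a}$.

Choose $\varphi^K$ in this way on all $K$ coordinates. Delete a coordinate where it is nonzero, choose $\varphi^{K-1}$ on the others, and continue down to $\varphi^1$. The family is triangular, hence of rank $K$. So $p$ is plain if and only if $\varphi^a(p)=0$ for all $a$.

Define

$$\mathcal T_a=\{q\in\mathcal R_{j_a}\mathcal P_t:\ \varphi^b(q)=0\text{ for all }b>a\}\subset\mathcal R_{3K}^{K+1}.$$

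This space has rank at most $a+1$. For any $j$, the $i$-th product enlarges $\mathcal R_j\mathcal P_{i-1}$ by at most $\dim(\mathcal R_{j+1}p^i/\mathcal R_jp^i)\le\delta$ dimensions. Thus $\mathcal R_{j_a}^{K+1}$ has codimension at most $\delta K$ in $\mathcal R_{j_a}\mathcal P_t$. By (7) and (9),

$$\dim\mathcal T_a\le(a+1)\delta(j_a+1)+\delta K\le7\delta K. \tag{12}$$

If the choices follow a fixed elimination rule, all the $\mathcal T_a$ are determined by $\mathcal I_{t-1}$.

*Step 2: relations are plain.* We prove the following by induction on $t\ge-1$. If $\mathcal T\subset\mathcal R_{3K}^{K+1}$ is determined by $\mathcal I_t$ and has dimension at most $7\delta K$, then almost surely every $p\in\mathcal T$ with $PEp=0$ is plain.

For $t=-1$ all directions are invisible. Lemma 4.2 gives $p_i(A)\mathcal N\subset PE(\mathcal T)$ for $i\le K$, and (10) gives $p_i=0$.

Let $t\ge0$. By (12), the induction hypothesis applies to every $\mathcal T_b$. Suppose that $p$ is not plain, and let $a$ be the largest index with $\varphi^a(p)\ne0$.

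Take any $y\in\mathcal N$ orthogonal to $PE(\mathcal T)$. By Lemma 4.2, the functional $\dot G\mapsto y^T\dot Ep$ vanishes on the solutions of (6). It is therefore a combination of those equations. That is, there is a symmetric matrix $(\theta_{\alpha\beta})$ such that, for all $\dot G$,

$$y^T\dot Ep=\sum_{\alpha,\beta}\theta_{\alpha\beta}(Eq^\beta)^T\dot Eq^\alpha ,$$

where the $q^\alpha$ are the generators of $\mathcal P_t$. Insert $\dot g_i=\varphi^b_i(A)u$, with $u\in\mathcal N$ arbitrary. We obtain

$$\varphi^b(p)(A)^Ty=PE\eta_b,\qquad\eta_b=\sum_{\alpha,\beta}\theta_{\alpha\beta}\,\varphi^b(q^\alpha)^*q^\beta . \tag{13}$$

By (11), $\eta_b\in\mathcal R_{j_b}\mathcal P_t$. The symmetry of $\theta$ gives, in $\mathcal R_{4K}$,

$$\varphi^c(\eta_b)=\varphi^b(\eta_c)^*. \tag{14}$$

We now descend from $b=K$ to $b=a$. If $\eta_c$ is plain for all $c>b$, then (14) shows that $\eta_b\in\mathcal T_b$. If moreover $b>a$, the left side of (13) is zero, so $\eta_b$ is plain by the induction hypothesis. At the end of the descent,

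$$\varphi^a(p)(A)^Ty\in PE(\mathcal T_a).$$

The index $a$ does not depend on $y$. So $\varphi^a(p)(A)^T$ maps a subspace of $\mathcal N$ of codimension at most $7\delta K$ into a space of dimension at most $7\delta K$. Its rank on $\mathcal N$ is then at most $14\delta K$. Since $0\ne\varphi^a(p)\in\mathcal R_{5K}$, this contradicts (10).

The proposition is the case $t=K$, $\mathcal T=\mathbf R\sigma$. □

To connect this with (2), let a curve of degree $d$ contain $m'$ points of a given set. Write its equation as a polynomial in $\lambda,\bar\lambda$, and multiply it by the polynomial with conjugate coefficients. The product lies in $\mathbf R[z,w]$ and has degree $2d$. One of its irreducible factors, of degree $\delta$, vanishes at $m$ of those points, with

$$m/\delta\ge m'/(2d). \tag{15}$$

# 5 Comparisons between VBLU, VBMIN and GMRES

## 5.1 Without the transpose

**Theorem 5.1** *Let $A$ be a nonsingular normal matrix of order $n$ with simple eigenvalues. For every $f\ne0$,*

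$$\tfrac1{44}\min\{\nu,\ \rho+n^{2/3}\}\le\mathrm{cplx}(A,f)\le24\min\{\nu,\ \rho+n^{2/3}\}.$$

*For $1\le r\le n$ Gaussian right hand sides,*

$$\tfrac1{44}\big(\rho+r^{1/3}n^{2/3}\big)\le\mathrm{cplx}(A;r)\le24\big(\rho+r^{1/3}n^{2/3}\big).$$

**Proof.** The upper bounds follow from Proposition 2.1 and from GMRES, whose cost is $\nu+1$.

Consider a method for $(A,f)$ of cost $K<\nu$ that succeeds with positive probability. Theorem 4.1 with $\mu=n$ gives $n^{2/3}\le6K$.

Suppose that $\rho>38K$. By (15), Proposition 4.1 applies to some $h_0$. The entries of $\sigma$ are polynomials in $z$ alone, of degree at most $K$. On success, $\sigma_1,\dots,\sigma_K$ almost surely have $m>K$ roots, so they vanish. Then $\sigma_{K+1}(A)f=0$ with $\sigma_{K+1}(0)=1$, which contradicts $K<\nu$. Hence $\rho\le38K$, and the first lower bound follows.

Now consider a method of cost $K$ for a Gaussian block. By Lemma 2.2 and Fubini's theorem, it succeeds with positive probability for some fixed $F$ with $r\nu=r\lfloor n/r\rfloor\ge n/2$. Theorem 4.1 gives $r^{1/3}n^{2/3}\le6K$.

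It also succeeds with positive probability for some fixed first column of grade $n$. A method for that single system can draw the other columns itself. By the first part, either $K\ge n\ge\rho$ or $\rho\le38K$. Adding the two estimates finishes the proof. □

No knowledge of $\nu$ or $\rho$ is needed to reach these orders. For one right hand side, it suffices to give products alternately to GMRES and VBLU, which at most doubles the cost.

**Remark 5.1** Consider a sequence of normal systems with simple eigenvalues and $\nu=n\to\infty$. By Theorem 5.1, GMRES is within a constant factor of the best transpose-free exact method if and only if $\rho/n$ is bounded below. Equivalently, a fixed fraction of the eigenvalues lies on a curve of bounded degree. This recalls the role of collinear eigenvalues in the Faber–Manteuffel theorem on short recurrences [9].

## 5.2 With the transpose

**Theorem 5.2** *For every nonsingular normal matrix $A$ and every $f\ne0$,*

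$$\max\{1,\ D/153\}\le\mathrm{cplx}_T(A,f)\le3D+2 .$$

*Thus the deterministic algorithm VBMIN is within an absolute constant factor of every randomized exact method, on every normal system.*

**Proof.** The upper bound is Proposition 3.1. Consider a method of cost $K\geq1$ that succeeds with positive probability. Call an eigenvalue *heavy* if it is a zero of some $h_0$ satisfying the hypothesis of Proposition 4.1. Finitely many such polynomials account for all heavy eigenvalues.

There is therefore an outcome in which $E\sigma=0$ and $\sigma_1,\dots,\sigma_K$ vanish at all heavy eigenvalues. For that outcome, $\sigma_{K+1}(A)$ annihilates the components of $f$ in the heavy eigenspaces.

Let $\Lambda'$ be the set of the other eigenvalues. If it is nonempty, (15) gives $\rho(\Lambda')\le38K$. By Lemma 2.1(i), there is a polynomial $q$ of degree at most $152K-2$ with $q(\lambda,\bar\lambda)=1/\lambda$ on $\Lambda'$. Since $\Lambda'$ is closed under conjugation, we may replace the coefficients of $q$ by their real parts. If $\Lambda'$ is empty, take $q=0$.

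Recall that $\sigma_{K+1}=1-zp^K_{K+1}$. Hence $(1-zq)\sigma_{K+1}=1-zh$, with $\deg h\le153K$. This polynomial annihilates $f$, so $D\le153K$. □

Table 1 gives three examples. In the last one, $A=S\otimes I+I\otimes N$ with $S$ symmetric and $N$ skew-symmetric, so the spectrum is an $n_1\times n_2$ Cartesian grid. Put $n_*=\max\{n_1,n_2\}$. A polynomial of degree $\delta$ has at most $\delta n_*$ zeros on the grid, by the Schwartz–Zippel bound, so $\rho=n_*$. Restricting $1-zh$ to a grid line gives $D\ge n_*-1$, and interpolation gives $D\le n_1+n_2-2$.

| Matrix | GMRES | Best method without $A^T$ | Best method with $A^T$ |
|---|---|---|---|
| symmetric | $n$ | $n$ | $n$ |
| orthogonal | $n$ | $n$ | $1$ |
| $-u_{xx}+u_y$, centered differences, zero boundary values | $n$ | $n_*+n^{2/3}$ | $n_*$ |

Table 1. Order of the cost of exact solution, for simple eigenvalues and $\nu=n$.

## 5.3 Positive tolerances

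VBMIN is also nearly optimal at every tolerance, in a weaker sense: we allow the eigenvalues to be repeated, in the spirit of [2, 3]. Its residual norms on $(A\otimes I_M,f\otimes e_1)$ do not depend on $M$.

**Proposition 5.1** *Let $A$ be normal, $k\ge0$ and $0<\gamma<1$. For $M$ large enough, every method that uses $k$ products, with or without the transpose, on a Haar rotation of $(A\otimes I_M,f\otimes e_1)$ leaves a residual of norm at least $(1-\gamma)\epsilon_k$ with probability at least $1-\gamma$. VBMIN reaches $\epsilon_k$ with $3k+1$ products.*

**Proof.** Put $K=k+1$ and $B=A\otimes I_M$. In Lemma 4.1 we have $E\sigma=v+v'$, where

$$v\in\mathcal U=\Pi_K(B)(f\otimes e_1),\qquad\|v\|_2\ge\epsilon_k,\qquad v'\in\mathcal G=\sum_i\Pi_K(B)g_i .$$

Both spaces have dimension at most some $L$ that depends only on $K$. The law of $\mathcal G$ is invariant under $I\otimes O$ for every orthogonal $O$. For a unit vector $u$, the projections on $\mathcal G$ of the $M$ orthonormal vectors $u\otimes e_i$ thus have the same mean square, which is at most $L/M$.

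With $P_{\mathcal G}$ and $P_{\mathcal U}$ the orthogonal projectors, the mean of $\|P_{\mathcal G}P_{\mathcal U}\|_F^2$ is at most $L^2/M$. For $M\ge L^2/\gamma^3$, this norm is at most $\gamma$ with probability at least $1-\gamma$. In that event $\|v+v'\|_2\ge(1-\gamma)\|v\|_2$. □

**Remark 5.2** Theorem 4.1 cannot hold at a fixed positive tolerance for all matrices. Let $n\ge3$, and let $A$ be the cyclic shift modified by $Ae_{n-1}=\alpha e_n$. For $f=e_1$ we have $\nu=n$. As $\alpha\to\infty$, the span of $A^2g_1$ and $A^2g_2$ tends almost surely to that of $e_1$ and $e_n$. Four products then give an arbitrarily small residual.

# 6 Conclusion

We have determined, up to absolute constant factors, the number of products needed to solve a given normal system exactly. Without the transpose, and for simple eigenvalues, it depends only on $\nu$, on $n$, and on the concentration of the spectrum on algebraic curves. With the transpose, one deterministic minimum residual algorithm is optimal on every normal system. For arbitrary matrices, adaptation cannot reduce the transpose-free cost below the order $\nu^{2/3}$ per right hand side.

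The algorithms work with moment matrices, which can be very ill conditioned, and we make no claim about their behaviour in floating point arithmetic. The transpose-free cost of each individual system with multiple eigenvalues, or with a nonnormal matrix, remains to be determined.
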